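# Self-Concordant Barriers for Nested Approximations of Packing and Covering Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Tunçel and Nemirovski approximate a packing or covering set with $m$ constraints by a single $p$-norm constraint, and obtain a barrier whose parameter grows like $\ln^2 m$. We ask what happens when their construction is applied to its own output. We prove that every acyclic network of $p$-norms and positive sums, fed by linear forms that are nonnegative on a cone, is $O(p)$-compatible with that cone, whatever its size and depth. The same holds for the concave analogue, for Schatten norms of integer order, and for a determinantal smoothing of the maximum spanning tree. For arbitrary monotone, homogeneous, compatible functions, all convex or all concave, composition loses at most a factor logarithmic in the depth.

As an application, let a cone have a barrier with parameter $\vartheta_-$, and let the constraints be described by a $(\max,+)$ or $(\min,+)$ dynamic program with $S$ nodes whose solutions have at most $d$ terms. Then a $(1+\epsilon)$-approximation of the feasible set has an explicit barrier with parameter $O(\vartheta_-\epsilon^{-2}\ln^2S\,\ln^2 d)$, evaluated in polynomially many operations. For read-once programs, our compatibility constant is optimal up to an absolute factor.

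**Keywords:** self-concordant barriers, compatibility, interior-point methods, packing-covering problems, dynamic programming

**AMS Subject Classification:** 90C25, 90C51, 90C39, 90C05, 52A41

# 1 Introduction

A convex set with a very large number of constraints can be handed to an interior-point method in two ways:

- by lifting it to a compact formulation with additional variables,
- by aggregating its constraints into one smooth constraint.

Either way, the iteration bound is proportional to the square root of the parameter of the self-concordant barrier (s.c.b.) being used. With lifting, the parameter grows with the size of the lift. Aggregation avoids this at the price of an approximation.

Let $\mathbf K\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior and an s.c.b. $F_-$ with parameter $\vartheta_-$. Let $\ell_1,\dots,\ell_m$ be nonzero linear forms, nonnegative on $\mathbf K$. They define the *packing* and *covering* sets
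$$\{x\in\mathbf K:\max_i\ell_i(x)\le1\},\qquad\{x\in\mathbf K:\min_i\ell_i(x)\ge1\}.$$
Tunçel and Nemirovski [17] replace the maximum or minimum by $(\sum_i\ell_i^{\pm p})^{\pm1/p}$. They show that this function is $O(p)$-*compatible* with $\mathbf K$, meaning that its third derivative is controlled by its second. Taking $p\approx\epsilon^{-1}\ln m$ gives a barrier with parameter $O(\vartheta_-\epsilon^{-2}\ln^2m)$. When $m$ is exponential, two difficulties remain: $\ln m$ is no longer small, and the sum has too many terms to evaluate.

Exponential families of constraints, such as paths, knapsack solutions or stopping rules, often come from a recursion. It is then natural to smooth each maximum inside the recursion. Proposition 5.1 of [17] allows nonlinear convex functions inside the norm, at an additive cost $O(p)$. For a recursion of depth $\Delta$ it gives the compatibility constant $O(p\Delta)$, and so an extra factor $\Delta^2$ in the barrier parameter. Our question is: *does compatibility really deteriorate under nesting?*

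The paper makes three contributions.

- For the power means and Schatten norms of [17], and for a new determinantal construction, nesting costs only an absolute factor (Theorem 2.1, Corollary 3.1). For arbitrary monotone homogeneous compatible functions, all convex or all concave, it costs $O(\ln(2\Delta))$ (Theorem 3.1).
- For sets described by a recursion, $m$ can be replaced by a number $\nu$, obtained by counting constraints with products replaced by maxima (Theorem 4.1). For paths, knapsacks of polynomial capacity, stopping rules and spanning trees, $\ln\nu$ is polylogarithmic in the size of the instance. The barrier is evaluated by running the recursion.
- The resulting compatibility constant $O(\epsilon^{-1}\ln\nu)$ is optimal for every read-once recursion of sums and maxima, or of sums and minima, with $\nu\ge2$ and $\epsilon\le1/20$ (Theorem 5.1).

Every convex body has a barrier with parameter $n$, for instance the entropic barrier [1, 3], but that barrier is defined by an integral over the body. The Lee–Sidford barrier [11] and its matrix version [16] have nearly linear parameter and are computed from the full list of constraints. For a dynamic program one would apply them to a lift, which has a variable for every state.

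Recursive smoothing is familiar in first-order methods [7, 13]. The closest third-derivative estimate we know is that of Schlaginhaufen and Kamgarpour [15] for nested log-sum-exp functions. It controls mixed derivatives, and its general bound is linear in the horizon. Operator concavity is known to give compatibility [4, 5], but power means with large exponents lack this property. Our main argument is an induction with a quadratic correction term, in the spirit of the energy inequalities for martingales [6].

The reader should keep two limitations in mind. Operations are counted in real arithmetic, with powers, exponentials and symmetric eigenvalue decompositions treated as elementary. Also, our lower bound concerns compatibility constants and does not apply to all possible barriers.

Section 2 proves the composition rule and applies it to power means. Section 3 treats more general building blocks, and Section 4 treats dynamic programs. Section 5 contains the lower bound. Section 6 gives a consequence for parallel first-order methods.

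# 2 Nested Constructions

We fix a sign $\sigma$, equal to $+1$ for packing and $-1$ for covering. The symbol $O(1)$ stands for an absolute constant, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector.

**Definition 2.1** *A $\mathcal C^3$ function $g$ on $\operatorname{int}\mathbf K$, with $\sigma g$ convex, is $\beta$-compatible with $\mathbf K$ if*
$$x\in\operatorname{int}\mathbf K,\ x\pm h\in\mathbf K\ \Rightarrow\ |D^3g(x)[h,h,h]|\le3\beta\,\sigma D^2g(x)[h,h].$$

We use the following case of [14, Proposition 5.1.7]; see also [17, Lemma 2.2].

**Lemma 2.1** *Let $g$ be $\beta$-compatible with $\mathbf K$, $\beta\ge1$, and let the set*
$$\tilde G:=\operatorname{cl}\{x\in\operatorname{int}\mathbf K:\sigma(1-g(x))>0\}$$
*be nonempty. Then $-\ln(\sigma(1-g))+\beta^2F_-$ is an s.c.b. for $\tilde G$ with parameter $1+\beta^2\vartheta_-$.*

A *gate* is a $\mathcal C^3$ function $\phi:\mathbb R^r_{++}\to\mathbb R_{++}$ that is homogeneous of degree one and nondecreasing in each variable, with $\sigma\phi$ convex. At a point $y$ we set
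$$\pi_i:=\frac{y_i\partial_i\phi}{\phi},\qquad Q[u,u']:=\frac{\sigma D^2\phi[y\circ u,y\circ u']}{\phi},\qquad T[u]:=\frac{\sigma D^3\phi[y\circ u,y\circ u,y\circ u]}{\phi},$$
and $Q[u]:=Q[u,u]$. By homogeneity, $\pi$ is a probability vector and $Q[\mathbf 1,\cdot]=0$. We write $\mathbf E$ and $\operatorname{Var}$ for the mean and variance under $\pi$. The gate is $\beta$-compatible with its orthant exactly when $|T[u]|\le3\beta\|u\|_\infty Q[u]$ for all $y,u$.

We say that the gate has *curvature at most* $\kappa$ if $Q[u]\le\kappa\operatorname{Var}u$ for all $y,u$. Since $Q[\mathbf 1,\cdot]=0$, it suffices to check $Q[u]\le\kappa\,\mathbf Eu^2$.

A *network* is a finite acyclic directed graph in which each node $v$ computes a function $y_v$ on $\operatorname{int}\mathbf K$. A leaf computes a nonzero linear form that is nonnegative on $\mathbf K$. Every other node applies a gate to its inputs, and all gates have the same sign $\sigma$. One node is designated as the output. The *height* of a node is the largest number of gates on a path from it to a leaf, and the *depth* $\Delta\ge1$ is the largest height.

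## 2.1 Compatibility

**Proposition 2.1** *Let all gates of a network be $\beta$-compatible, let $g$ be its output, and let $\kappa>0$.*

*(i) If all gates have curvature at most $\kappa$, then $g$ is $(\beta+\sqrt2\,\kappa)$-compatible with $\mathbf K$.*

*(ii) If, with $\eta=1/\Delta$, all gates satisfy*
$$Q[u]\le\kappa\left(\operatorname{Var}u+\eta\|u\|_\infty\mathbf E|u|\right)\quad\text{for all }y,u,\tag{1}$$
*then $g$ is $(\beta+2\sqrt2\,\kappa)$-compatible with $\mathbf K$.*

**Proof.** In case (i), inequality (1) holds with $\eta=0$. We treat both cases together and put $\bar\kappa:=\kappa(1+\Delta\eta)$. Fix $x\in\operatorname{int}\mathbf K$ and $h$ with $x\pm h\in\mathbf K$, and define
$$a_v:=\frac{Dy_v[h]}{y_v},\qquad b_v:=\frac{\sigma D^2y_v[h,h]}{y_v},\qquad c_v:=\frac{\sigma D^3y_v[h,h,h]}{y_v}.$$
At a leaf, $|a_v|\le1$ and $b_v=c_v=0$. At any other node $v$, let $\mathbf a,\mathbf b,\mathbf c$ list these numbers for the inputs of $v$, and put $q:=Q[\mathbf a]\ge0$. The chain rule gives
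$$a_v=\mathbf E\mathbf a,\qquad b_v=\mathbf E\mathbf b+q,\qquad c_v=\mathbf E\mathbf c+T[\mathbf a]+3\sigma Q[\mathbf a,\mathbf b].\tag{2}$$
Hence $|a_v|\le1$ and $b_v\ge0$ at all nodes. In particular, $\sigma g$ is convex.

$1^0$. We claim that at a node of height $j$,
$$b_v\le\kappa(1-a_v^2+j\eta).\tag{3}$$
This is true at the leaves. By induction, (1) and (2) give
$$b_v\le\kappa\left(1-\mathbf E\mathbf a^2+(j-1)\eta\right)+\kappa(\operatorname{Var}\mathbf a+\eta)=\kappa(1-a_v^2+j\eta).$$
Thus $b_v\le\bar\kappa$ at all nodes.

$2^0$. We claim that at a node of height $j$,
$$\frac{|c_v|}3\le C_jb_v-\frac{b_v^2}{\sqrt8},\qquad C_j:=\beta+\frac{\kappa+\bar\kappa}{\sqrt2}+\frac{j\eta\bar\kappa}{\sqrt8}.\tag{4}$$
This is again true at the leaves. Since $Q$ is positive semidefinite, (1) and $1^0$ imply
$$|Q[\mathbf a,\mathbf b]|\le\frac{\kappa}{\sqrt2}\,q+\frac{Q[\mathbf b]}{\sqrt8\,\kappa}\le\frac{\kappa}{\sqrt2}\,q+\frac{\operatorname{Var}\mathbf b+\eta\bar\kappa\,\mathbf E\mathbf b}{\sqrt8}.$$
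Also $|T[\mathbf a]|\le3\beta q$. Substitute these bounds and the induction hypothesis into (2). The term $-\mathbf E\mathbf b^2/\sqrt8$ from the hypothesis absorbs the variance, and we obtain
$$\frac{|c_v|}3\le C_j\,\mathbf E\mathbf b-\frac{(\mathbf E\mathbf b)^2}{\sqrt8}+\Big(\beta+\frac\kappa{\sqrt2}\Big)q.$$
Now $\mathbf E\mathbf b=b_v-q$ and $(b_v-q)^2\ge b_v^2-2\bar\kappa q$. Therefore
$$\frac{|c_v|}3\le C_jb_v-\frac{b_v^2}{\sqrt8}+\Big(\beta+\frac{\kappa+\bar\kappa}{\sqrt2}-C_j\Big)q.$$
The last term is nonpositive, which proves (4).

At the output, (4) gives $|c_v|\le3C_\Delta b_v$. Finally, $C_\Delta=\beta+\sqrt2\,\kappa$ when $\eta=0$, and $C_\Delta=\beta+2\sqrt2\,\kappa$ when $\eta=1/\Delta$. ■

The weights $\pi$ define a random descent from the output to a leaf, along which $a_v$ is a bounded martingale. The quadratic variation of such a martingale has bounded expectation, however long the descent is. This is why the depth disappears.

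## 2.2 The nested $\|\cdot\|_p$-barrier

A *power mean* is a gate $\phi(y)=(\sum_iw_iy_i^s)^{1/s}$ with weights $w_i>0$. Here $s\ge1$ for packing, and $s\le1$, $s\ne0$, for covering. The case $s=1$ is a weighted sum.

**Theorem 2.1** *Let $p\ge1$, and let $g$ be the output of a network of power means whose exponents satisfy $|s|\le p$. The exponents and weights may vary from node to node. Then*
$$-\ln(\sigma(1-g(x)))+5(p+1)^2F_-(x)$$
*is an s.c.b. for $\tilde G$ with parameter $1+5(p+1)^2\vartheta_-$.*

**Proof.** Put $\mu:=\mathbf Eu$. The derivatives computed in the proof of [17, Proposition 2.2] read
$$Q[u]=|s-1|\operatorname{Var}u,\qquad T[u]=|s-1|\,\mathbf E\big\{(u-\mu)^2\,[(s-2)u-(s+1)\mu]\big\}.$$
Since $|s-2|+|s+1|\le2p+1$, every gate is $\frac{2p+1}3$-compatible and has curvature at most $p+1$. By Proposition 2.1(i), $g$ is $\sqrt5\,(p+1)$-compatible. The set $\tilde G$ is nonempty because $g$ is positive and homogeneous, so Lemma 2.1 applies. ■

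# 3 Generalization of the Gates

## 3.1 Matrix gates

**Proposition 3.1** *Let $A_1,\dots,A_r\succeq0$ with $\sum_iA_i\succ0$, and let $s=\sigma p$ with an integer $p\ge2$. Then*
$$\phi(y):=(\operatorname{Tr}Y^s)^{1/s},\qquad Y:=\sum_iy_iA_i,$$
*is an $O(1)p$-compatible gate with curvature at most $|s-1|$.*

**Proof.** Convexity of $\sigma\phi$ and compatibility follow from [17, Proposition 4.1]. Put $B_i:=y_iY^{-1/2}A_iY^{-1/2}$, so that $\sum_iB_i=I$. Then $\pi_i=\operatorname{Tr}(Y^sB_i)/\operatorname{Tr}Y^s\ge0$, and $\phi$ is monotone.

Let $X:=\sum_iu_iB_i$, written in an eigenbasis of $Y$ with eigenvalues $\lambda_j$. The divided-difference formula for the Hessian of $\operatorname{Tr}Y^s$ gives
$$Q[u]=\frac1{\operatorname{Tr}Y^s}\sum_{j,k}X_{jk}^2\;\sigma\lambda_j\lambda_k\frac{\lambda_j^{s-1}-\lambda_k^{s-1}}{\lambda_j-\lambda_k}-|s-1|(\mathbf Eu)^2,$$
where the quotient is a derivative when $\lambda_j=\lambda_k$. The coefficient of $X_{jk}^2$ in the sum equals
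$$\sum_{i=1}^{p-1}\lambda_j^i\lambda_k^{p-i}\quad(s=p),\qquad\qquad\sum_{i=0}^{p}\lambda_j^{-i}\lambda_k^{i-p}\quad(s=-p).$$
By the weighted arithmetic-geometric mean inequality, it is at most $|s-1|(\lambda_j^s+\lambda_k^s)/2$. Hence $Q[u]\le|s-1|\operatorname{Tr}(Y^sX^2)/\operatorname{Tr}Y^s$. Finally,
$$\sum_iu_i^2B_i-X^2=\sum_i(u_iI-X)B_i(u_iI-X)\succeq0,$$
so $Q[u]\le|s-1|\,\mathbf Eu^2$. ■

## 3.2 A determinantal gate

Take a totally unimodular $k\times r$ matrix of rank $k\ge1$. Multiply it on the left by an invertible matrix so that its columns $z_e$ satisfy $\sum_ez_ez_e^T=I$. For $y\ge0$, let $\omega(y)$ be the maximum $y$-weight of a basis of columns. Maximum-weight spanning trees are the main example.

The next function is a scalar-variable relative of the trace functionals of Carlen and Lieb [2].

**Proposition 3.2** *Let $\sigma=+1$ and $p>1$. Then*
$$\phi(y):=\operatorname{Tr}\big(Y^{1/p}\big),\qquad Y:=\sum_ey_e^p\,z_ez_e^T,$$
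*is a $\frac23(p+2)$-compatible gate with curvature at most $p-1$, and*
$$(rk)^{-1/p}\,\omega(y)\le\phi(y)\le\omega(y).\tag{5}$$

**Proof.** $1^0$. With a constant $c>0$ depending only on $p$,
$$\phi(y)=c\int_0^\infty\ln\det(I+t^{-p}Y)\,dt.$$
Let $Z$ have columns $y_e^{p/2}z_e$, and put $R:=Z^T(t^pI+ZZ^T)^{-1}Z$. Then $0\preceq R\preceq I$, and $\|R\|=O(t^{-p})$ as $t\to\infty$, locally uniformly in $y$. So we may differentiate under the integral:
$$y_e\partial_e\phi=cp\int R_{ee}\,dt,\qquad M_{ef}:=y_ey_f\partial_e\partial_f\phi=c\int\big[p(p-1)\delta_{ef}R_{ee}-p^2R_{ef}^2\big]dt.$$
Thus $\phi$ is monotone. The matrix $(R_{ef}^2)$ is positive semidefinite by the Schur product theorem, so $Q[u]\le(p-1)\mathbf Eu^2$.

$2^0$. By homogeneity, $M$ has zero row sums. With $U:=\operatorname{Diag}(h_e/y_e)$ and $C:=RU-UR$, it follows that
$$D^2\phi(y)[h,h]=\frac{cp^2}2\int\|C\|_F^2\,dt\ge0.$$
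Along the line through $y$ with direction $h$, we have $\dot U=-U^2$ and $\dot R=\frac p2(UR+RU)-pRUR$. Therefore
$$\dot C=p\,CU\big(\tfrac12I-R\big)+p\big(\tfrac12I-R\big)UC-CU-UC.$$
This gives $\|\dot C\|_F\le(p+2)\|U\|\,\|C\|_F$, and hence $|D^3\phi[h,h,h]|\le2(p+2)\|U\|\,D^2\phi[h,h]$.

$3^0$. Let $e_1,\dots,e_k$ be the greedy basis, with weights $\omega_1\ge\dots\ge\omega_k$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $Y$.

Every column of weight greater than $\omega_j$ lies in the span of $z_{e_1},\dots,z_{e_{j-1}}$. On the orthogonal complement of this span, the quadratic form of $Y$ is at most $\omega_j^p\|\cdot\|_2^2$. Hence $\lambda_j\le\omega_j^p$.

By total unimodularity, each column is a $\{0,\pm1\}$-combination of the basis. So $I\preceq rk\sum_iz_{e_i}z_{e_i}^T$, and the Gram matrix of the basis has all eigenvalues at least $1/(rk)$. The same holds for its leading $j\times j$ block. Since $Y\succeq\omega_j^p\sum_{i\le j}z_{e_i}z_{e_i}^T$, we get $\lambda_j\ge\omega_j^p/(rk)$. Summing the $p$th roots proves (5). ■

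Proposition 2.1(i) now gives the following.

**Corollary 3.1** *Let $p\ge2$. Any network built from power means, matrix gates and, for packing, determinantal gates, with all exponents at most $p$ in absolute value, is $O(1)p$-compatible with $\mathbf K$.*

One may also use as leaves the functions $(\operatorname{Tr}\mathcal A(x)^s)^{1/s}$ of [17, Theorem 4.1], where $\mathcal A$ is linear and positive definite on $\operatorname{int}\mathbf K$. Indeed, Definition 2.1 only involves restrictions to the cones $\{y_1(x+h)+y_2(x-h):y_1,y_2>0\}$. On such a cone, this function is a matrix gate with two inputs.

## 3.3 Arbitrary compatible gates

Monotonicity and compatibility alone come close to implying a curvature bound.

**Theorem 3.1** *Let $\beta\ge1$. A network of depth $\Delta$ whose gates are $\beta$-compatible and have at most $r$ inputs is $O(1)\,\beta\min\{r,\ln(2\Delta)\}$-compatible with $\mathbf K$.*

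**Proof.** $1^0$. We first show that every gate satisfies
$$u\ge0\ \Rightarrow\ Q[u]\le(3\beta+1)\,\|u\|_\infty\,\mathbf Eu.\tag{6}$$
Let $0\le u\le\mathbf 1$, and define $\psi(t):=\sigma\phi(y\circ(\mathbf 1-\sigma tu))/\phi(y)$ for $0\le t<1$. This function is convex and nonincreasing, with $\psi'(0)=-\mathbf Eu$ and $\psi''(0)=Q[u]$.

Compatibility gives $|\psi'''|\le3\beta\psi''/(1-t)$, whence $\psi''(t)\ge Q[u](1-t)^{3\beta}$. As $\psi'\le0$ throughout,
$$\mathbf Eu\ge\int_0^1\psi''(t)\,dt\ge\frac{Q[u]}{3\beta+1}.$$
Scaling $u$ proves (6).

$2^0$. Split $u$ into its $r$ coordinates. The Cauchy–Schwarz inequality and (6) give $Q[u]\le r(3\beta+1)\mathbf Eu^2$. Proposition 2.1(i) then gives the bound $O(1)\beta r$.

$3^0$. Let $\|u\|_\infty=1$, $w:=u-\mathbf Eu$ and $J:=\lceil\log_2\Delta\rceil+1$. Split each of $w^+$ and $w^-$ into $J+1$ vectors with disjoint supports. For $0\le j<J$, the $j$th vector collects the entries in $(2^{-j},2^{1-j}]$. The last vector collects the remaining entries.

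By (6), a vector $z$ of the first kind satisfies $Q[z]\le2(3\beta+1)\mathbf Ez^2$. A last vector satisfies $Q[z]\le2(3\beta+1)2^{-J}\mathbf Ez$. There are $2(J+1)$ vectors in all, so
$$Q[u]=Q[w]\le4(J+1)(3\beta+1)\big(\operatorname{Var}u+2^{-J}\mathbf E|w|\big).$$
Since $2^{-J}\mathbf E|w|\le\mathbf E|u|/\Delta$, this is (1) with $\kappa=4(J+1)(3\beta+1)$. Proposition 2.1(ii) completes the proof. ■

# 4 Packing-Covering Problems Described by Recursions

A *program* is an acyclic graph with the same leaves as a network and with the nodes listed below. The last column defines a count $\nu_v$ from the counts $\nu_i$ of the inputs. At a leaf, $\nu_v=1$.

| Node | Packing | Covering | $\nu_v$ |
|---|---|---|---|
| sum ($w_i>0$) | $\sum_iw_iy_i$ | $\sum_iw_iy_i$ | $\max_i\nu_i$ |
| choice | $\max_iy_i$ | $\min_iy_i$ | $\sum_i\nu_i$ |
| spectral (order $k$) | $\lambda_{\max}(\sum_iy_iA_i)$ | $\lambda_{\min}(\sum_iy_iA_i)$ | $k\max_i\nu_i$ |
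| greedy ($k\times r$) | $\omega(y)$ | not allowed | $rk\max_i\nu_i$ |

The data of spectral and greedy nodes are as in Section 3. Let $f$ be the function computed at the output, let $\nu$ be the count there, and put
$$G:=\{x\in\mathbf K:\sigma(1-f(x))\ge0\}.$$
If only sums and choices occur, $G$ is given by linear constraints within $\mathbf K$. Their number $m$, counted with repetitions, obeys the same recursion as $\nu$, except that it takes a *product* at each sum. For example, $f=\sum_{j=1}^k\max\{x_j,x_j'\}$ has $m=2^k$ and $\nu=2$.

## 4.1 The barrier

**Theorem 4.1** *For every program and every $\epsilon\in(0,1)$ there is an explicit network whose output $g$ is $O(1)\epsilon^{-1}\ln(2\nu)$-compatible with $\mathbf K$ and satisfies*
$$1\le(g/f)^\sigma\le1+\epsilon\quad\text{on }\operatorname{int}\mathbf K.$$
*Consequently $(1+\epsilon)^{-\sigma}G\subseteq\tilde G\subseteq G$, and $\tilde G$ has an s.c.b. with parameter*
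$$O(1)\,\vartheta_-\,\frac{\ln^2(2\nu)}{\epsilon^2}.\tag{7}$$
*Given $F_-$ and its first two derivatives, the barrier and its first two derivatives are computed in a number of operations polynomial in $n$ and the size of the program.*

**Proof.** Let $p:=\max\{2,\lceil\ln\nu/\ln(1+\epsilon)\rceil\}$. Keep the sums, and make the following replacements:

- a choice becomes $(\sum_iy_i^{\sigma p})^{1/(\sigma p)}$;
- a spectral node becomes the gate of Proposition 3.1;
- a greedy node becomes $(rk)^{1/p}$ times the gate of Proposition 3.2.

Let $f_v$ and $g_v$ be the old and new functions at $v$. We claim that
$$1\le(g_v/f_v)^\sigma\le\nu_v^{1/p}.$$
At a choice node, induction gives
$$f_v^{\sigma p}\le\sum_ig_i^{\sigma p}\le\sum_i\nu_if_i^{\sigma p}\le\nu_vf_v^{\sigma p}.$$
At any other node, monotonicity and homogeneity show that the errors in the inputs contribute at most the factor $\max_i\nu_i^{1/p}$. The replacement itself contributes at most $1$, $k^{1/p}$ or $(rk)^{1/p}$, respectively. This proves the claim.

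The inclusions follow by homogeneity and by taking closures. Corollary 3.1 and Lemma 2.1 give the barrier. Its derivatives are computed node by node by the chain rule. ■

## 4.2 Balancing a dynamic program

Consider a *pure* program, in which every node is a leaf, a choice, or an unweighted sum of two inputs. A *derivation* of $v$ is a tree obtained by unfolding the program from $v$, keeping one input at each choice and both inputs at each sum. Its value is the sum of its leaves, and $f_v$ is the best such value.

The count $\nu$ can be exponential in the depth. For pure programs, the classical depth reduction of Valiant, Skyum, Berkowitz and Rackoff [18] removes this problem. We include the short argument available for maxima and minima.

**Proposition 4.1** *Suppose that a pure program has $S$ nodes and that each derivation of its output has at most $d$ leaves, $d\ge2$. Then $f$ is computed by a program with $O(S^3\ln d)$ arcs, depth $O(\ln d)$ and*
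$$\nu\le(2S+1)^{2\lceil\log_2d\rceil}.$$
*For this program, (7) becomes $O(1)\,\vartheta_-\epsilon^{-2}\ln^2(2S)\ln^2d$.*

**Proof.** Write $\oplus$ for the choice operation and $\bot:=-\sigma\infty$ for its neutral element. A *derivation of $v$ with hole $w$* has one branch stopped at an occurrence of $w$. The hole has value zero and is not counted as a leaf.

Say that $v$ *leads to* $w$ if $w=v$, or if $w$ is reached from $v$ by descending through choice nodes only. Let $U_v^0$ be the $\oplus$ of the leaves to which $v$ leads. Let $W^0_{vw}$ be $0$ if $v$ leads to $w$, and $\bot$ otherwise. Define
$$U_v^{j+1}:=U_v^j\oplus\bigoplus_{u=u'+u''}\big(W_{vu}^j+U_{u'}^j+U_{u''}^j\big),$$
$$W_{vw}^{j+1}:=W_{vw}^j\oplus\bigoplus_{u=u'+u''}\big(W_{vu}^j+W_{u'w}^j+U_{u''}^{j+1}\big),$$
where $u$ ranges over the sum nodes, with both orderings of their inputs.

By gluing, each of these quantities is the best value in some family of derivations of the corresponding type. We claim that the family for $U_v^j$ contains all derivations with at most $2^j$ leaves, and that the family for $W_{vw}^j$ contains all those with fewer than $2^j$ leaves. This is clear for $j=0$.

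Take a derivation with more than $2^j$ and at most $2^{j+1}$ leaves, and choose a lowest node with more than $2^j$ leaves below it. This node is a sum. Each of its two subtrees has at most $2^j$ leaves, and the part above it has fewer than $2^j$. So the derivation is counted in $U_v^{j+1}$.

Next take a derivation with a hole, having at least $2^j$ and fewer than $2^{j+1}$ leaves. On the path to the hole, choose the lowest node with at least $2^j$ leaves below it. This node is again a sum. The part above it and the subtree containing the hole each have fewer than $2^j$ leaves, and the other subtree has fewer than $2^{j+1}$. So the derivation is counted in $W_{vw}^{j+1}$.

Hence $f=U_v^j$ for the output node $v$ and $j=\lceil\log_2d\rceil$. The constants $0$ and $\bot$ are removed by propagation. Because all finite values are nonnegative, a zero can be dropped from a maximum with a nonconstant input, and it makes a minimum identically zero.

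The resulting program has $O(S^2j)$ choice nodes, each with at most $2S+1$ inputs. Every path from the output meets at most $2j$ of them. The stated bounds follow. ■

## 4.3 Examples and the barrier parameter

The bound of [17] is (7) with $m$ in place of $\nu$. The table compares the two. In the first two rows, a Markov model has $M$ states, $N$ periods and $A$ actions, and its rewards are nonzero linear forms, nonnegative on $\mathbf K$. In the other rows, $\mathbf K$ is the orthant and the graphs $(V,E)$ are simple.

| One constraint for each | Usual bound on $\ln m$ | Bound on $\ln\nu$ |
|---|---|---|
| stopping rule | $O(MN)$ | $\ln(N+1)$ |
| policy | $O(MN\ln A)$ | $N\ln A$ |
| directed path joining one of several terminal pairs | $O(\lvert V\rvert\ln\lvert V\rvert)$ | $O(\ln^2\lvert V\rvert)$ |
| set of items fitting a knapsack of integer capacity $W$ | $O(n)$ | $O(\ln(nW)\ln n)$ |
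| spanning tree (packing only) | $O(\lvert V\rvert\ln\lvert V\rvert)$ | $O(\ln\lvert E\rvert)$ |

The first two rows use the Bellman recursion directly. Proposition 4.1 does not apply to them, and the independence of depth is essential. For stopping rules, Theorem 4.1 gives the parameter $O(\vartheta_-\epsilon^{-2}\ln^2(N+1))$. Iterating [17, Proposition 5.1] would multiply this by $N^2$.

The next two rows apply Proposition 4.1 to the Bellman–Ford and knapsack recursions. They cover the duals of maximum multicommodity flow and of the configuration LP for bin packing. For flows, the parameter falls from $O(\epsilon^{-2}|E||V|^2\ln^2|V|)$ to $O(\epsilon^{-2}|E|\ln^4|V|)$, and no exponential sum has to be evaluated. Since balanced programs are shallow, Proposition 2.1 saves only a polylogarithmic factor in these two rows.

The last row uses one greedy node. Exact pure programs for optimal spanning trees need $2^{\Omega(\sqrt{|V|})}$ operations [9], so Proposition 4.1 would not give this bound.

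# 5 A Lower Bound on the Compatibility Constant

A program on $\mathbf K=\mathbb R^n_+$ is *read-once* if it is a tree of sums and choices whose leaves are distinct coordinates. For every such program, the compatibility constant in Theorem 4.1 has the right order.

**Theorem 5.1** *Let $f$ be computed by a read-once program with $\nu\ge2$, and let $0<\epsilon\le1/20$. If $g$ is $\beta$-compatible with $\mathbb R_+^n$, with the same sign $\sigma$, and $|g-f|\le\epsilon f$ on $\mathbb R^n_{++}$, then*
$$\max\{1,\beta\}\ge\frac{\ln\nu}{2000\,\epsilon}.$$

**Proof.** $1^0$. Descend from the output, keeping all inputs of each choice and one input of largest count at each sum. This selects $\nu$ leaves. When the other coordinates vanish, $f$ is the maximum or minimum of positive multiples of the selected coordinates. After rescaling the coordinates, we may assume that these multiples equal one.

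Fix the other coordinates at a sufficiently small positive value, and write the selected ones as $\mathbf 1+\sigma z$. Then $\psi(z):=\sigma g-\sigma$ is convex, and for $\|z\|_\infty\le1/2$,
$$|\psi(z)-\max_iz_i|\le2\epsilon,\qquad|D^3\psi(z)[h,h,h]|\le L\|h\|_\infty D^2\psi(z)[h,h],$$
where $L:=6\max\{1,\beta\}$. Consequently, for $\|h\|_\infty=1$ and $0<\tau\le1/2$,
$$e^{-L\tau}\tau^2D^2\psi(0)[h,h]\le\psi(\tau h)+\psi(-\tau h)-2\psi(0)\le e^{L\tau}\tau^2D^2\psi(0)[h,h].\tag{8}$$

$2^0$. Put $\lambda:=L\epsilon$. For $h\in\{\pm1\}^\nu$ and $\tau=1/L$, the middle term of (8) is at most $2\tau+8\epsilon$. So $D^2\psi(0)[h,h]\le2eL(1+4\lambda)$. Averaging over all sign vectors gives the same bound on the trace of the Hessian. Hence some index $i$ satisfies
$$\partial_i^2\psi(0)\le\frac{2eL(1+4\lambda)}\nu.$$

$3^0$. Now let $h$ be the $i$th unit vector and $\tau=10\epsilon$. The middle term of (8) is at least $\tau-8\epsilon=2\epsilon$. Combining this with $2^0$, we get
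$$\nu\le100e\,\lambda(1+4\lambda)e^{10\lambda}\le e^{286\lambda}.$$
Thus $6\epsilon\max\{1,\beta\}\ge(\ln\nu)/286$. ■

In particular, the constant $O(\epsilon^{-1}\ln m)$ of [17] is optimal for the maximum or minimum of $m$ coordinates.

# 6 First-Order Methods

Parallel methods for packing LPs, such as [12], have iteration bounds containing $\ln m$. For implicit LPs this factor can be polynomial; Koh, Weinstein and Yingchareonthawornchai [10] overcome the analogous obstacle for cut constraints. Nesting replaces $\ln m$ by $\ln\nu$ here as well. The method below is essentially the $\ell_p$ packing method of Jambulapati, Li and Tian [8], and we only need to check that its analysis survives nesting.

**Proposition 6.1** *Let $f$ be a packing program of sums and choices on $\mathbb R^n_+$, positive at each unit vector $e_i$. Let $0<\epsilon\le1/2$, and let $g$ be given by Theorem 4.1. A feasible solution of*
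$$\max\{\langle\mathbf 1,x\rangle:x\ge0,\ f(x)\le1\}$$
*with value at least $1-4\epsilon$ times the optimum can be found in $O(\epsilon^{-2}\ln(2\nu)\ln(2n/\epsilon))$ rounds. Each round consists of polynomially many independent evaluations of $g$ and $\nabla g$, and a coordinatewise update.*

**Proof.** The function $g$ extends to a monotone sublinear function on $\mathbb R_+^n$. For $x,z>0$ and $\pi_i:=x_i\partial_ig(x)/g(x)$, we have
$$g(x\circ z)\le g(x)\Big(\sum_i\pi_iz_i^p\Big)^{1/p}.\tag{9}$$
This follows by induction over the network. At leaves and sums one uses Jensen's inequality, and at $p$-norm gates the inequalities for the inputs add up.

Let $\lambda_*=g(x^*)$ be the minimum of $g$ on the unit simplex. It lies between $\min_ig(e_i)/n$ and $\min_ig(e_i)$. So a geometric grid of $O(\epsilon^{-1}\ln(2n))$ values, tried in parallel, contains a $\lambda$ with
$$\lambda_*\le(1-\epsilon)\lambda\le(1+\epsilon)\lambda_*.$$
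Start at $x_i^0:=\lambda/(n\,g(e_i))$, so that $g(x^0)\le\lambda$. While $\langle\mathbf 1,x\rangle<1/\epsilon$, update
$$x_i\leftarrow x_i\exp(\gamma_i/p),\qquad\gamma_i:=\max\{0,1-\partial_ig(x)/\lambda\}.$$
By (9) and the inequality $(1-\gamma)(e^\gamma-1)\le\gamma$, one step increases $g$ by at most $\frac\lambda p\sum_ix_i\gamma_i$. Hence $g(x)-\lambda\langle\mathbf 1,x\rangle$ never increases. At termination, $g(x)\le(1+\epsilon)\lambda\langle\mathbf 1,x\rangle$. The point $x/g(x)$ is then feasible, and its value is at least $(1-\epsilon)(1+\epsilon)^{-3}\ge1-4\epsilon$ times the optimum.

It remains to count the steps. Since $\langle\nabla g(x),x^*\rangle\le\lambda_*$, each step has $\langle\gamma,x^*\rangle\ge\epsilon$. Also $x_i^*g(e_i)\le\lambda$ for all $i$. If the method is still running after $t$ steps, then
$$\frac{t\epsilon}p\le\sum_ix_i^*\ln\frac{x_i}{x_i^0}\le\ln\sum_i\frac{n\,x_i^*g(e_i)}{\epsilon\lambda}\le\ln\frac{n^2}\epsilon.$$
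We stop all runs after this many steps and return the best of the points $x/g(x)$. ■

For pure packing programs with $S$ and $d$ polynomial in $n$, Proposition 4.1 makes $\ln\nu$ and the depth of each evaluation polylogarithmic. The iteration then takes parallel time polynomial in $\ln n$ and $1/\epsilon$, with polynomial work.

# 7 Conclusion and Future Work

The constructions of [17] based on $p$-norms can be nested to any depth at a constant cost in compatibility. This turns a dynamic program for the constraints into an explicit barrier. Four questions remain open here.

1. Does every $\beta$-compatible gate, $\beta\ge1$, have curvature $O(1)\beta$? This would remove the logarithm from Theorem 3.1.
2. Can $\ln\nu$ be replaced by a polylogarithm of the size for programs with weighted sums, such as general Markov decision models?
3. Is there a covering counterpart of Proposition 3.2, for minimum spanning trees?
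4. What is the composition rule when the nodes pass positive definite matrices to one another?
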